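# A Short Proof of the Optimal Rate in the Regression Discontinuity Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porter (2003, Theorem 5) finds that the jump in a regression function with $p$ derivatives has optimal rate of estimation $n^{-p/(2p+1)}$, in the sense of Stone (1980). This paper gives a short, self-contained proof. The assumptions, imposed near the cut-off, are a covariate density bounded away from zero and infinity, a uniformly bounded conditional variance, and a second-derivative bound on the log likelihood. One entropy inequality yields both of Stone's impossibility conditions, and an average of interpolating polynomials attains the rate. Uniform attainment is proved under Stone's bound on the Taylor remainder, which Porter's printed function classes omit. Without that bound, the impossibility conditions still hold and the rate is attained at each fixed regression function, but no estimator attains it uniformly.

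Keywords: Regression Discontinuity, Minimax Rate, Lagrange Interpolation

JEL Classification: C13, C14

## 1 Introduction

In a sharp regression discontinuity [RD] design, treatment switches on when a covariate $x$ passes a known cut-off. Hahn, Todd, and Van der Klaauw (2001) show that, if the mean potential outcomes are continuous, the average effect at the cut-off is the jump in the regression of the outcome $y$ on $x$. With the cut-off placed at the origin, this jump is

$$\alpha=\lim_{x\downarrow0}E(y|x)-\lim_{x\uparrow0}E(y|x).\tag{1}$$

The main theorem of Porter (2003), his Theorem 5, says that the best rate for estimating $\alpha$ with $p$ derivatives is $n^{-p/(2p+1)}$, whether or not the derivatives from the two sides agree at the cut-off. In related work, Cheng, Fan, and Marron (1997) study linear minimax estimation at a boundary. Sun (2005) shows that local polynomials attain the optimal RD rate over Hölder classes, and Armstrong and Kolesár (2018) construct optimal confidence intervals.

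Optimality is meant in the sense of Stone (1980), which makes three demands. In the worst case, every estimator must miss by any given multiple of the rate with probability bounded away from zero. It must miss by a small multiple with probability near one. Finally, some estimator must attain the rate. Porter, following Stone, meets the first two demands by bounding the absolute log likelihood ratio through the information equality and then carrying out two Bayes risk calculations. For the third he appeals to his limit laws for kernel estimators.

The shortest route I know in the existing literature assembles textbook tools, such as those in Tsybakov (2009). A Taylor expansion and the zero mean of the score bound the Kullback–Leibler divergence. A two-point inequality gives the first demand, and Fano's inequality gives the second. A local polynomial risk bound gives the third, once the smallest eigenvalue of a random design matrix has been controlled.

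The proof below simplifies each of these steps. A symmetric second difference cancels the score, so no integral has to be differentiated. A single inequality replaces the two testing bounds. Exact interpolation through points in separated intervals gives explicit weights that are bounded in every sample, so there is no design matrix. The only tools are the formulas of Taylor and Lagrange and the inequalities of Jensen, Markov, and Chebyshev. The ingredients are classical and are credited where they appear; the contribution is the short argument that they make together.

The statement itself needs one correction. Stone's function class carries a fixed bound on the Taylor remainder, and Porter's classes, as printed, carry none. Without such a bound, uniform attainment is impossible (Corollary 1), a phenomenon known for RD inference from Kamat (2018) and Bertanha and Moreira (2020). I therefore prove the theorem with Stone's bound restored, for every value of that bound. For the printed classes I prove both impossibility conditions, together with attainment at each fixed regression function, which is the kind of attainment that Porter's limit laws provide.

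Section 2 defines the classes, section 3 constructs the estimator, and section 4 states the optimal rate theorem. Section 5 transfers the attainment result to local polynomials, and section 6 summarizes. Proofs are in the appendices.

## 2 The Regression Discontinuity Model

Fix an integer $p\ge1$ and put $r=p/(2p+1)$. Let $\mathcal N$ be a compact interval with the origin in its interior. Fix a baseline $\theta_0(x)=m_0(x)+\alpha_0\mathbf 1\{x\ge0\}$ with $m_0$ continuous. The candidate regression functions are

$$\theta(x)=\theta_0(x)+g(x)+\gamma\mathbf 1\{x\ge0\},\qquad\gamma\in\mathbb R,$$

with $g$ continuous on $\mathcal N$. The jump (1) is then $\alpha(\theta)=\alpha_0+\gamma$.

Porter works with two classes. In $\Theta$, the function $g$ has $p$ continuous derivatives on $\mathcal N$. In the larger class $\bar\Theta$, it has $p$ continuous derivatives on $\mathcal N\setminus\{0\}$ and finite one-sided derivatives up to order $p$ at the origin.

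For $0<L<\infty$, let $\Theta_L$ and $\bar\Theta_L$ consist of the members of $\Theta$ and $\bar\Theta$ that obey Stone's bound on each side. That is, for some polynomials $q_+$ and $q_-$ of degree less than $p$,

$$|\theta(x)-\theta_0(x)-q_\pm(x)|\le L|x|^p\qquad\text{for }x\in\mathcal N,\ \pm x>0.\tag{2}$$

Then $\Theta_L\subset\bar\Theta_L$, and

$$\alpha(\theta)=\alpha_0+q_+(0)-q_-(0).\tag{3}$$

The jump and the coefficients of $q_\pm$ are unrestricted. By Taylor's theorem near the origin and continuity elsewhere, every member of $\bar\Theta$ satisfies (2) for some $L$.

## 3 An Interpolation Estimator

### 3.1 Assumptions

The first assumption is all that estimation requires.

**Assumption 1** *(a) The pairs $(y_i,x_i)$, $i=1,\dots,n$, are i.i.d. with $E_\theta(y|x)=\theta(x)$. The covariate has a density $f_0$, not depending on $\theta$, with $0<\underline f\le f_0\le\bar f<\infty$ on $\operatorname{int}(\mathcal N)$.*

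*(b) There is a constant $\bar\sigma^2$ such that $\operatorname{Var}_\theta(y|x)\le\bar\sigma^2$ on $\operatorname{int}(\mathcal N)$ for every $\theta$ under consideration.*

The second assumption is used only to show that no estimator does better.

**Assumption 2** *Given $x$, the outcome has density $f(y|x,\theta(x))$ with respect to a fixed measure, written $dy$. There are constants $\tau_0,C_0>0$ and a function $M$ such that, for $x\in\mathcal N$ and $|\tau|\le\tau_0$, the density $f(y|x,\theta_0(x)+\tau)$ is positive on the support of $y$, its logarithm $l(y|x,\tau)$ has two continuous derivatives in $\tau$, and*

$$|l''(y|x,\tau)|\le M(y|x),\qquad\int M(y|x)f(y|x,\theta_0(x))\,dy\le C_0.$$

These conditions are contained in the hypotheses of Porter's theorem, with his variance bound understood to be common to the class. A variance bound that depends on $\theta$ is covered by Corollary 1(b). Assumption 2 is his Assumption 4 imposed only at the baseline, and without its integrability conditions on the derivatives of $f$. Normal errors with a fixed variance satisfy it. His lower bound on the variance is not needed.

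### 3.2 Estimation by Interpolation

Let $\tilde y_i=y_i-\theta_0(x_i)$. Given a bandwidth $h$, form the $p$ intervals

$$I_j=[(2j-1)h,\ 2jh],\qquad j=1,\dots,p,$$

which are separated by gaps of length $h$. Let $n_*$ be the smallest number of covariate values in any one of them. For $s\le n_*$, let $(x_{js},\tilde y_{js})$ be the $s$th observation, in sample order, whose covariate lies in $I_j$.

For each $s$, pass a polynomial of degree less than $p$ through these $p$ points and evaluate it at zero. Then average over $s$. By Lagrange's formula the result is

$$\hat a_+=\frac1{n_*}\sum_{s=1}^{n_*}\sum_{j=1}^pw_{js}\tilde y_{js},\qquad w_{js}=\prod_{m\ne j}\frac{x_{ms}}{x_{ms}-x_{js}}.\tag{4}$$

An empty product equals one, and $\hat a_+=0$ if $n_*=0$. Define $\hat a_-$ in the same way from the intervals $-I_j$, and set

$$\hat\alpha=\alpha_0+\hat a_+-\hat a_-.$$

**Theorem 1** *Suppose Assumption 1 holds and $\theta\in\bar\Theta_L$. If $h=n^{-1/(2p+1)}$ and $[-2ph,2ph]\subset\operatorname{int}(\mathcal N)$, then for every $c>0$,*

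$$P_\theta\big(|\hat\alpha-\alpha(\theta)|>cn^{-r}\big)\le C\,(c^{-2}+n^{-2r}),$$

*where $C$ depends only on $p$, $L$, $\underline f$, and $\bar\sigma^2$.*

PROOF: in Appendix A. □

The estimator does not use $L$, $f_0$, or the error distribution. It subtracts the fixed baseline only because Porter allows $m_0$ to be merely continuous. If $m_0$ is as smooth as $g$, then $\bar\Theta_L$ lies in a class with baseline zero and a larger $L$, so the raw outcomes can be used.

Combining exact fits to disjoint sets of observations is an old idea, found in Theil (1950). Extrapolation is used to remove boundary bias by Rice (1984), and Xiong (2018) applies Lagrange's formula to replicated observations at fixed nodes. In (4), the gaps between the intervals allow random covariates to serve as the nodes.

## 4 Optimal Rates of Convergence

For a class $\mathcal F$ of regression functions, an exponent $\rho>0$, and estimators $\check\alpha_n$, write

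$$\pi_n(c)=\sup_{\theta\in\mathcal F}P_\theta\big(|\check\alpha_n-\alpha(\theta)|>cn^{-\rho}\big).$$

In Stone's terminology, $\rho$ is the *optimal rate* over $\mathcal F$ when every sequence of estimators satisfies

$$\liminf_{n\to\infty}\pi_n(c)>0\quad\text{for each }c>0,\tag{5}$$

$$\lim_{c\to0}\liminf_{n\to\infty}\pi_n(c)=1,\tag{6}$$

and some sequence satisfies

$$\lim_{c\to\infty}\limsup_{n\to\infty}\pi_n(c)=0.\tag{7}$$

These are conditions (11)–(13) of Porter (2003).

**Theorem 2** *Suppose Assumptions 1 and 2 hold, and let $0<L<\infty$.*

*(a) Over $\Theta_L$, the optimal rate for estimating $\alpha(\theta)$ is $p/(2p+1)$.*

*(b) Over $\bar\Theta_L$, the optimal rate is again $p/(2p+1)$.*

PROOF: in Appendix A. □

As in Stone and Porter, the alternatives in the proof are $J$ equally spaced multiples of one perturbation. The perturbation is a one-sided version of Porter's: a step minus a smoothed step. An estimate can be close to at most one of the $J$ jumps. Under $\theta_0$ it therefore misses one of them with probability at least $1-1/J$. Lemma B2 transfers this probability from $\theta_0$ to the corresponding alternative.

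The transfer uses the standard reduction of a divergence to a single event. Gerchinovitz, Ménard, and Stoltz (2020) derive many Fano-type inequalities from that reduction, and Baraud (2018) gives another unified treatment of the two-point and Fano bounds. What matters here is the order of the arguments in the divergence. Fano's usual inequality puts the alternative first and says nothing once the divergence exceeds $\ln J$. With $\theta_0$ first, the bound stays positive for every finite divergence, so it gives (5) as well as (6).

The particular form of (2) is not essential. The alternatives have $|g^{(p)}|\le L$, while $\gamma,g,\dots,g^{(p-1)}$ tend to zero uniformly. Theorem 2 thus also holds for the subclasses in which all of these quantities are bounded by $L$. The next result describes the classes with no bound at all.

**Corollary 1** *Suppose Assumptions 1(a) and 2 hold, and let $\mathcal F$ be $\Theta$ or $\bar\Theta$.*

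*(a) For all $\rho,c>0$ and every sequence of estimators, $\pi_n(c)\to1$. In particular, (5) and (6) hold with $\rho=r$, and (7) fails.*

*(b) At every $\theta\in\mathcal F$ whose conditional variance is bounded on $\operatorname{int}(\mathcal N)$, the estimator of Theorem 1 satisfies $\hat\alpha-\alpha(\theta)=O_p(n^{-r})$.*

PROOF: in Appendix A. □

## 5 Extensions

Theorem 2 needs only one estimator that attains the rate, but the bound for (4) passes to local polynomials by a Gauss–Markov comparison. On each side of the origin, fit a polynomial of degree at most $p-1$ to the $\tilde y_i$ by least squares with weights $k(x_i/h)$. Let $\bar a_+$ and $\bar a_-$ be the intercepts, set to zero when the fit is not unique, and let $\bar\alpha=\alpha_0+\bar a_+-\bar a_-$.

**Proposition 1** *Suppose Assumption 1 holds, $h=n^{-1/(2p+1)}$, and*

$$\underline k\,\mathbf 1\{|u|\le2p\}\le k(u)\le\bar k\,\mathbf 1\{|u|\le\bar u\}$$

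*for positive constants $\underline k,\bar k,\bar u$. Then $\bar\alpha$ satisfies (7) over $\bar\Theta_L$ with $\rho=r$.*

PROOF: in Appendix A. □

The uniform, triangular, and Epanechnikov kernels all meet this condition once their argument is rescaled.

## 6 Conclusion

Under Assumptions 1 and 2 and a fixed remainder bound, the optimal RD rate follows from two finite-sample inequalities, Theorem 1 and Lemma B2. Neither requires a continuous covariate density or moments beyond the second. Porter's limiting distributions for the partially linear and local polynomial estimators remain the basis for inference with those estimators. They are separate results, and are neither used nor reproved here.

## A Proofs

The constant $C$ may change from line to line. It never depends on $n$, $c$, $J$, or $\theta$.

**PROOF OF THEOREM 1:** Consider the right side of the cut-off. Put $R=\theta-\theta_0-q_+$ and $\varepsilon_i=y_i-\theta(x_i)$, so that $\tilde y_i=q_+(x_i)+R(x_i)+\varepsilon_i$. Interpolation at $p$ points reproduces $q_+$. Hence, when $n_*\ge1$,

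$$\hat a_+-q_+(0)=\frac1{n_*}\sum_{s=1}^{n_*}\sum_{j=1}^pw_{js}\,[R(x_{js})+\varepsilon_{js}].$$

In absolute value, each factor of $w_{js}$ has numerator at most $2ph$ and denominator at least $h$. So $|w_{js}|\le(2p)^{p-1}$. Also $|R(x_{js})|\le L(2ph)^p$ by (2).

Given the covariates, the selected indices and the weights are fixed. The $\varepsilon_{js}$ belong to distinct observations, so they are conditionally independent, with mean zero and variance at most $\bar\sigma^2$. Therefore

$$E_\theta\big[(\hat a_+-q_+(0))^2\,\big|\,x_1,\dots,x_n\big]\le C\Big(h^{2p}+\frac1{n_*}\Big).$$

The number of covariate values in $I_j$ is binomial, with mean $\mu_j\ge nh\underline f$ and variance at most $\mu_j$. By Chebyshev's inequality it is below $\mu_j/2$ with probability at most $4/\mu_j$. Let $G=\{n_*\ge nh\underline f/2\}$. Since $h^{2p}=(nh)^{-1}=n^{-2r}$,

$$P_\theta(G^c)\le Cn^{-2r},\qquad E_\theta\big[(\hat a_+-q_+(0))^2\,\mathbf 1_G\big]\le Cn^{-2r}.\tag{8}$$

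Markov's inequality now gives $P_\theta(|\hat a_+-q_+(0)|>cn^{-r}/2)\le C(c^{-2}+n^{-2r})$. Reflection about the origin gives the same bound for $\hat a_--q_-(0)$, and (3) completes the proof. □

**PROOF OF THEOREM 2:** Theorem 1 gives (7) for both classes. Since $\Theta_L\subset\bar\Theta_L$, it suffices to prove (5) and (6) for $\Theta_L$.

Fix $c>0$ and an integer $J\ge2$. Take $\phi$, $\theta_j$, and $g_j$ as in Appendix B, with

$$\delta=cn^{-r},\qquad h=(3J\delta B/L)^{1/p},\qquad B=\sup|\phi^{(p)}|.$$

Then $|g_j^{(p)}|\le3J\delta Bh^{-p}=L$. Because $g_j$ vanishes on $(-\infty,0]$, Taylor's theorem gives $|g_j(x)|\le L|x|^p$. Thus (2) holds with $q_-=0$ and $q_+=3j\delta$, and $\theta_j\in\Theta_L$.

Both $\delta$ and $h$ tend to zero, so Lemma B2 applies for large $n$. Since $r(2+1/p)=1$, we have $nh(J\delta)^2=(3B/L)^{1/p}(Jc)^{2+1/p}$. Hence

$$\liminf_{n\to\infty}\pi_n(c)\ge\exp\big\{-C(Jc)^{2+1/p}-2H(1/J)\big\}.$$

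The right side is positive, which is (5). Letting $c\to0$ and then $J\to\infty$ gives (6). □

**PROOF OF COROLLARY 1:** For (a), apply Lemma B2 with $\delta=cn^{-\rho}$ and $h=1/n$. The alternatives lie in $\Theta$ and $K\to0$, so $\liminf_n\pi_n(c)\ge e^{-2H(1/J)}$. Now let $J\to\infty$. For (b), choose $L$ with $\theta\in\bar\Theta_L$ and apply Theorem 1 to this single $\theta$. □

**PROOF OF PROPOSITION 1:** Work on the event $G$ from the proof of Theorem 1. Let $k_i=k(x_i/h)$, and let sums run over the $n'$ observations with $x_i>0$ and $k_i>0$. These include $p$ distinct covariate values, so the fit is unique.

By the normal equations, $\bar a_+=\sum v_i\tilde y_i$ with $v_i=k_iQ(x_i)$, where $Q$ is a polynomial of degree less than $p$ that depends only on the covariates. Write (4) as $\sum\omega_i\tilde y_i$. Both sets of weights, applied to a polynomial of degree less than $p$, return its value at zero. Applying them to $Q$ gives

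$$\sum v_i^2/k_i=Q(0)=\sum\omega_iv_i/k_i.$$

By the Cauchy–Schwarz inequality, $\sum v_i^2/k_i\le\sum\omega_i^2/k_i$. Since $k_i\ge\underline k$ wherever $\omega_i\ne0$, it follows that $\sum v_i^2\le(\bar k/\underline k)\sum\omega_i^2\le C/n_*$.

Now $\bar a_+-q_+(0)=\sum v_i[R(x_i)+\varepsilon_i]$. So for large $n$, on $G$,

$$E_\theta\big[(\bar a_+-q_+(0))^2\,\big|\,x_1,\dots,x_n\big]\le\big(n'L^2(\bar uh)^{2p}+\bar\sigma^2\big)\sum v_i^2\le C\,(n'h^{2p}+1)\,n^{-2r}.$$

Because $E(n')h^{2p}\le\bar f\bar u$, the bounds (8) hold for $\bar a_+$. The proof ends as that of Theorem 1 does. □

## B Lemmas

For mutually absolutely continuous laws, let $\mathrm{KL}(P,P')=E_P\ln(dP/dP')$. By Jensen's inequality this divergence is well defined and lies in $[0,\infty]$. Write $D(x,\tau)$ for its value when $P$ and $P'$ have densities $f(\cdot|x,\theta_0(x))$ and $f(\cdot|x,\theta_0(x)+\tau)$.

**Lemma B1** *Under Assumption 2, $D(x,\tau)\le C_0\tau^2$ for $x\in\mathcal N$ and $|\tau|\le\tau_0$.*

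PROOF: By Taylor's theorem,

$$[l(y|x,0)-l(y|x,\tau)]+[l(y|x,0)-l(y|x,-\tau)]\le\tau^2M(y|x).$$

Integrating against $f(y|x,\theta_0(x))$ gives $D(x,\tau)+D(x,-\tau)\le C_0\tau^2$, and both terms are nonnegative. □

Fix an infinitely differentiable $\phi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For $\delta,h>0$ and an integer $J\ge2$, define

$$\theta_j(x)=\theta_0(x)+3j\delta\,\phi(x/h)\,\mathbf 1\{x\ge0\},\qquad j=1,\dots,J.$$

Equivalently, $\theta_j=\theta_0+g_j+3j\delta\mathbf 1\{x\ge0\}$, where $g_j(x)=3j\delta[\phi(x/h)-1]$ is smooth. So $\theta_j\in\Theta$ and $\alpha(\theta_j)=\alpha_0+3j\delta$.

Let $H(a)=-a\ln a-(1-a)\ln(1-a)$, with $0\ln0=0$. This function is continuous, symmetric about $1/2$, increasing on $[0,1/2]$, and zero at zero.

**Lemma B2** *Suppose Assumptions 1(a) and 2 hold, $3J\delta\le\tau_0$, and $[0,h]\subset\mathcal N$. Let $K=9C_0\bar f\,nh(J\delta)^2$. Then every estimator $\check\alpha_n$ satisfies*

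$$\max_{1\le j\le J}P_{\theta_j}\big(|\check\alpha_n-\alpha(\theta_j)|>\delta\big)\ge\exp\{-2K-2H(1/J)\}.$$

PROOF: Let $P_j$ be the law of the sample under $\theta_j$, for $j=0,\dots,J$. The observations are independent, the law of $x$ is fixed, and $\theta_j=\theta_0$ outside $[0,h]$. So by Lemma B1,

$$\mathrm{KL}(P_0,P_j)=n\int_0^hD\big(x,\,3j\delta\phi(x/h)\big)f_0(x)\,dx\le K.$$

Let $A_j=\{|\check\alpha_n-\alpha(\theta_j)|>\delta\}$. The jumps are $3\delta$ apart, so $A_1^c,\dots,A_J^c$ are disjoint. Choose $j\ge1$ with $a=P_0(A_j)\ge1-1/J$, and put $b=P_j(A_j)$.

For any event $A$ of positive probability, Jensen's inequality gives

$$E_{P_0}\Big[-\ln\frac{dP_j}{dP_0}\,\Big|\,A\Big]\ge\ln\frac{P_0(A)}{P_j(A)}.$$

Apply this to $A_j$ and to $A_j^c$, omitting the latter if it is null. Then

$$K\ge a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ge a\ln\frac1b-H(a)\ge\frac12\ln\frac1b-H(1/J).$$

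Solving for $b$ proves the lemma. □

## References

Armstrong, T., and M. Kolesár (2018): "Optimal Inference in a Class of Regression Models," *Econometrica*, 86, 655–683.

Baraud, Y. (2018): "About the Lower Bounds for the Multiple Testing Problem," arXiv:1807.05410.

Bertanha, M., and M. Moreira (2020): "Impossible Inference in Econometrics: Theory and Applications," *Journal of Econometrics*, 218, 247–270.

Cheng, M., J. Fan, and J. Marron (1997): "On Automatic Boundary Corrections," *Annals of Statistics*, 25, 1691–1708.

Gerchinovitz, S., P. Ménard, and G. Stoltz (2020): "Fano's Inequality for Random Variables," *Statistical Science*, 35, 178–201.

Hahn, J., P. Todd, and W. Van der Klaauw (2001): "Identification and Estimation of Treatment Effects with a Regression-Discontinuity Design," *Econometrica*, 69, 201–209.

Kamat, V. (2018): "On Nonparametric Inference in the Regression Discontinuity Design," *Econometric Theory*, 34, 694–703.

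Porter, J. (2003): "Estimation in the Regression Discontinuity Model," manuscript, Harvard University.

Rice, J. (1984): "Boundary Modification for Kernel Regression," *Communications in Statistics, Theory and Methods*, 13, 893–900.

Stone, C. (1980): "Optimal Rates of Convergence for Nonparametric Estimators," *Annals of Statistics*, 8, 1348–1360.

Sun, Y. (2005): "Adaptive Estimation of the Regression Discontinuity Model," manuscript, University of California, San Diego.

Theil, H. (1950): "A Rank-Invariant Method of Linear and Polynomial Regression Analysis, I–III," *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, 53.

Tsybakov, A. (2009): *Introduction to Nonparametric Estimation*. Springer, New York.

Xiong, S. (2018): "The Reconstruction Approach: From Interpolation to Regression," arXiv:1805.10122.
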